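\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\self}{\mathrm{self}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{Height-Based Interpolation of External and Swap Regret\\ over Ordered Experts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Sun and Zhang bound the $\phi$-regret in the expert problem by counting the experts that a modification rule $\phi$ moves. We ask whether moves that go up a known order need to be counted at all. For any partial order of height $L$ on $d$ experts, we give one polynomial-time algorithm that guarantees, for all $\phi$,
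\[
\reg_T(\phi)\le 2^{O(L)}\sqrt{k_\phi T(\log d)^L},\qquad k_\phi=1+\min\{d-d^\unif_\phi,\ d-d^\up_\phi\}.
\]
Here $d^\unif_\phi$ is the largest number of experts with a common image, and $d^\up_\phi$ is the number of experts that stay put or move up. A lower bound for layered orders matches this up to $2^{O(L)}\log^3(2k_\phi)$, so each level of the order costs a factor $\Theta(\sqrt{\log d})$. Height one recovers the bound of Hait et al. At height two, the regret against $d^{\Omega(d)}$ dense rules drops from $\tilde O(\sqrt{dT})$ to the optimal $O(\sqrt T\log d)$. A total order is as hard as swap regret, up to logarithms.

As a consequence, $\phi$-regret guarantees cannot be aggregated. There are two classes of rules, each containing external and internal regret and each learnable at rate $O(\sqrt T\log d)$, whose union forces regret $\tilde\Omega(\sqrt{dT})$.
\end{abstract}

\section{Introduction}

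We work in the distributional expert problem with $d\ge2$ experts and $T$ rounds. Round $t$ has three steps.
\begin{enumerate}
\item The learner announces a distribution $p_t$ in the simplex $\Delta(d)$.
\item The adversary, knowing $p_t$, chooses a loss vector $l_t\in[-1,1]^d$.
\item The learner sees $l_t$ and pays $\inner{p_t}{l_t}$.
\end{enumerate}
Let $\calS(d)$ be the set of row-stochastic $d\times d$ matrices, acting on distributions by $\phi(p)=\phi^\top p$. The regret against a modification rule $\phi\in\calS(d)$ \cite{gj} is
\[
\reg_T(\phi)=\sum_{t=1}^T\inner{p_t-\phi(p_t)}{l_t}.
\]
Constant rules give external regret, rules that move one expert give internal regret, and all rules together give swap regret.

Lu, Sun and Zhang \cite{lsz} interpolated between these notions with two counts: the largest number $d^\unif_\phi$ of identical rows of $\phi$, and the number $d^\self_\phi$ of experts that $\phi$ fixes. As sharpened by Hait, Li, Luo and Zhang \cite{hait}, their bound reads
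\begin{equation}\label{eq:known}
\reg_T(\phi)=O\Big(\sqrt{\big(1+\min\{d-d^\unif_\phi,\ d-d^\self_\phi\}\big)\,T\log d}\Big)\qquad\text{for all }\phi.
\end{equation}
The algorithm of \cite{lsz} also takes an ordering of the experts, which its authors interpret as a prior. Their bounds use this ordering to compare neighboring rows of $\phi$. They ignore the \emph{direction} in which $\phi$ moves an expert. This suggests two questions.
\begin{itemize}
\item If the experts are ordered, must a rule pay for the experts that it moves up?
\item If several orders are plausible, can the learner hedge between them, as it can between priors?
\end{itemize}
Upward rules describe one-way deviations, as when a recommended action can be replaced only by one of a higher grade. They are trivial to handle alone, by playing a maximal expert. The problem is to handle them while keeping the external regret small.

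\paragraph{Main result} Fix a strict partial order $\prec$ on the experts, known to the learner. Its \emph{height} $L$ is the number of experts in a longest chain.

\begin{definition}[Degree of ascent]
Row $i$ of $\phi$ is \emph{ascending} if it is supported on $\{i\}\cup\{j:j\succ i\}$. Let $d^\up_\phi$ be the number of ascending rows, and call $\phi$ ascending if $d^\up_\phi=d$. Set
\[
k_\phi=1+\min\{d-d^\unif_\phi,\ d-d^\up_\phi\}.
\]
\end{definition}

We always have $d^\up_\phi\ge d^\self_\phi$, with equality when $L=1$. Our algorithm has regret $2^{O(L)}\sqrt{k_\phi T(\log d)^L}$ against every $\phi$ (Theorem~\ref{thm:main}). Thus all upward moves together cost a factor $O(\sqrt{\log d})$ per level, however many there are. This price is necessary (Theorem~\ref{thm:lower}). As the height grows from $1$ to $\log d/\log\log d$, the minimax rate passes through every power of $d$ between external and swap regret. The second question has a negative answer, already for one order of height two and its reverse (Corollary~\ref{cor:union}).

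\paragraph{Techniques} Swap regret is large because each expert that the learner uses gives the comparator fresh noise to exploit. We therefore cap the probability of each expert, and raise its cap only in proportion to the advantage it has earned. That advantage then absorbs the noise. A cap also delays the learner's switch to a good expert, which creates regret. If caps grow $\Theta(\log d)$ times faster at each higher level, the advantage of an expert covers this delay for every expert above it.

For the lower bound, the adversary draws a random rule and reveals it slowly. The learner has to stay near the fixed point of the posterior mean. We steer that fixed point past $\Omega(\log d)^L$ independent hidden bits, and each bit contributes regret.

\subsection{Related Work}

\paragraph{Adaptive $\phi$-regret} The closest works are \cite{lsz,hait}. Both use the reduction to external regret over matrices \cite{bm,ggm}. Hait et al.\ derive (\ref{eq:known}) from a prior over deterministic rules, and we use essentially their prior for the rows that are not ascending. No prior alone explains our bound, since an order of height two can admit $d^{\Omega(d)}$ ascending maps.

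\paragraph{Restricted deviations} Bowling and Zinkevich \cite{bz} introduced swap regret along the edges of a directed graph, as a substitute for external regret. We require both at once. Even-Dar et al.\ \cite{ekmw} studied unequal guarantees against different benchmarks. Soleymani, Farina and Jaillet \cite{sfj} identify another large class with small regret: gradient descent competes with smooth rules whose displacement is a gradient field. For affine rules this is a symmetry condition, whereas our matrices are triangular.

\paragraph{Borrowed tools} Multiplicatively growing capacities come from online set cover \cite{aaabn}. Pairing the use of new experts with an advantage over a baseline also appears in recent work on learning with few distinct experts \cite{few}. Copies of an expert with different learning rates and fees appear in \cite{kve,clw}. Our saddle-point step is the response-based approachability of Bernstein and Shimkin \cite{bs}, which Anagnostides et al.\ \cite{affls} applied to swap regret.

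The lower bound draws on martingale variation in repeated games \cite{mz}, the link between regret and fixed points \cite{hk}, and the halving argument of \cite{bps}. Its ``router'' adapts the tree traversals with random skipping behind the $\tilde\Omega(\sqrt{dT})$ swap regret lower bounds \cite{ddfg,pr}.

\subsection{Notation}

We write $[a:b]=\{a,\dots,b\}$, and $\log$ is the natural logarithm. A zero-one stochastic matrix is identified with a map $i\mapsto\phi(i)$. The \emph{tier} $\tau_i\in[1:L]$ of expert $i$ is the size of a longest chain with top element $i$, so $i\prec j$ implies $\tau_i<\tau_j$. The \emph{layered order} of height $L$ has at least $\lfloor d/L\rfloor$ experts in every tier, and $i\prec j$ exactly when $\tau_i<\tau_j$.

\section{Technical Ingredients}\label{sec:ingredients}

Alongside the real game, the algorithm runs an imagined one in which the loss vector $\mu_t$ is known before the action $q_t$ is chosen. Sections~\ref{sec:pre} and~\ref{sec:cap} describe how to play the imagined game. Sections~\ref{sec:pot} and~\ref{sec:saddle} choose $\mu_t$ and the real action so that the real regret follows the imagined regret.

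\subsection{Preprocessing}\label{sec:pre}

Assume for now that $T$ is known. Put
\[
\Lambda=6\log_2d,\qquad R_k=\sqrt{kL\Lambda^LT},\qquad \eta_k=\frac{R_k}{36LT}.
\]
Let $\kappa$ be the largest $k\in[1:d]$ with $R_k\le T$. If there is none, the bound we aim for holds for any algorithm. We replace each expert by $\kappa$ \emph{copies}, forming the set $\calA=[1:d]\times[1:\kappa]$ of size $n\le d^2$. Copy $a=(i,k)$ has a \emph{fee} and a \emph{growth rate},
\[
f_a=36\eta_k(L-\tau_i),\qquad \gamma_a=\eta_k\Lambda^{\tau_i-L}.
\]
Higher tiers are cheaper and grow faster. Note that $0\le f_a\le R_k/T\le1$ and $\gamma_a\le\eta_k\le1/36$.

\subsection{Growing Capacities}\label{sec:cap}

Copy $a$ has a \emph{capacity} $x_{t,a}$, with $x_{1,a}=1/n$. The distributions allowed in round $t$ are
\[
P_t=\{q\in\Delta(\calA):q_a\le x_{t,a}\text{ for all }a\}.
\]
Given $\mu_t\in[-1,1]^d$, copy $a=(i,k)$ has cost $c_{t,a}=\mu_{t,i}+f_a$. We fill the copies in order of increasing cost. Precisely, let $\lambda_t$ be the smallest number such that the copies with $c_{t,a}\le\lambda_t$ have total capacity at least $1$. Choose $q_t\in P_t$ with $q_{t,a}=x_{t,a}$ when $c_{t,a}<\lambda_t$, and $q_{t,a}=0$ when $c_{t,a}>\lambda_t$. Then update
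\begin{equation}\label{eq:grow}
g_{t,a}=\max\{\lambda_t-c_{t,a},0\},\qquad x_{t+1,a}=x_{t,a}(1+\gamma_ag_{t,a}).
\end{equation}

\subsection{Two Potentials}\label{sec:pot}

The real action will be some $\bar p_t\in P_t$, played as $p_{t,i}=\sum_k\bar p_{t,(i,k)}$. For moving copy $a=(i,k)$ to expert $j$, the real regret minus the imagined regret is
\[
r_{t,a,j}=\bar p_{t,a}(l_{t,i}-l_{t,j})-q_{t,a}(\mu_{t,i}-\mu_{t,j}).
\]

\paragraph{Upward moves} For $a=(i,k)$ and $j\succ i$, let $Z_{t,a,j}=\sum_{s\le t}(r_{s,a,j}-36\eta_kq_{s,a})$. We track the vector $Z_{t,a}$ through a soft maximum whose temperature is proportional to the capacity:
\[
F_a(z,x)=\frac{x}{\eta_k}\log\Big(1+d^{-3}\sum_{j\succ i}e^{\eta_kz_j/x}\Big).
\]

\paragraph{Other moves} For a map $\phi$, let $D_t(\phi)=\sum_{s\le t}\sum_{a=(i,k)}r_{s,a,\phi(i)}$. Call the identity and the $d$ constant maps \emph{centers}. The prior $\pi$ picks a uniform center, and then replaces each of its values, independently with probability $1/d$, by a uniform expert. With $\theta_k=\sqrt{k\Lambda/T}$, define
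\[
W_{t,k}(\phi)=\frac{e^{\theta_kD_t(\phi)}}{\cosh^t(4\theta_k)},\qquad W_t=\frac1\kappa\sum_{k=1}^\kappa\E_{\phi\sim\pi}W_{t,k}(\phi).
\]
The total potential is
\[
\Psi_t=\eta_1\sum_aF_a(Z_{t,a},x_{t+1,a})+W_t.
\]

\subsection{Coupling the Two Games}\label{sec:saddle}

Before round $t$, the algorithm can compute
\[
w_{t,a,j}=\frac{\partial F_a}{\partial z_j}(Z_{t-1,a},x_{t,a}),\qquad
v_{t,i,j}=\frac1\kappa\sum_{k=1}^\kappa\frac{\tanh(4\theta_k)}4\,\E_{\phi\sim\pi}\big[\mathbf 1[\phi(i)=j]\,W_{t-1,k}(\phi)\big].
\]
These numbers define a function that is linear in $p$ and affine in $l$:
\[
G_t(p,l)=\sum_{a=(i,k)}p_a\Big[\eta_1\sum_{j\succ i}w_{t,a,j}(l_i-l_j+18\eta_k)+\sum_{j=1}^dv_{t,i,j}(l_i-l_j)\Big].
\]
We take $(\bar p_t,\mu_t)$ to be a saddle point of $\min_{p\in P_t}\max_{l\in[-1,1]^d}G_t(p,l)$. Since $q_t\in P_t$, every $l_t$ then satisfies
\begin{equation}\label{eq:saddle}
G_t(\bar p_t,l_t)\le G_t(\bar p_t,\mu_t)\le G_t(q_t,\mu_t).
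\end{equation}
This step replaces the usual fixed-point computation, whose output could violate the capacities.

\section{Main Result}\label{sec:main}

Appendix~\ref{app:alg} assembles these ingredients into Algorithm~1. Each round takes $\mathrm{poly}(d)$ arithmetic operations and one linear program with $O(d^2)$ variables.

\begin{theorem}[Main result]\label{thm:main}
For every partial order of height $L$, every $T$ and every adversary, Algorithm~1 guarantees
\[
\reg_T(\phi)\le52\sqrt{k_\phi\,L\,(6\log_2d)^L\,T}\qquad\text{for all }\phi\in\calS(d).
\]
\end{theorem}

The doubling trick removes the knowledge of $T$, at the cost of a factor below $4$.

As an example, take two tiers of size $d/2$. Let $\phi$ send the lower tier bijectively onto the upper tier, and fix the upper tier. Then $d^\self_\phi=d/2$ and $d^\unif_\phi=2$, so (\ref{eq:known}) is no better than the $O(\sqrt{dT\log d})$ swap regret bound of \cite{bm}. The order-dependent bound of \cite{lsz} does not help, because $\phi$ has $d/2$ distinct rows. Theorem~\ref{thm:main} gives $O(\sqrt T\log d)$ against all $(d/2)!$ such rules, while keeping (\ref{eq:known}) for every other rule up to a factor $O(\sqrt{\log d})$.

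\paragraph{Proof sketch of Theorem~\ref{thm:main}} Consider the imagined game, and measure costs relative to $\lambda_t$. The update (\ref{eq:grow}) can be read in two ways.
\begin{itemize}
\item Additively, a copy $a$ that has reached capacity $x$ has earned an advantage of about $x/\gamma_a$.
\item Multiplicatively, a capacity doubles at most $\Lambda/2$ times. So a copy $b$ undercuts $\lambda_t$ by at most $\Lambda/(2\gamma_b)$ in total.
\end{itemize}
Moving the mass of $a$ to $b$ therefore gains at most about $x\Lambda/(2\gamma_b)-x/\gamma_a$. For an upward move we have $\gamma_b\ge\Lambda\gamma_a$, so half of the advantage is left over. Passing to the real game costs $O(x\log d/\eta_k)$, plus $O(\eta_k)$ per unit of mass played. The leftover pays the first cost, and the difference in fees pays the second. The remaining moves have at most $k=k_\phi$ destinations. By the second reading they cost $O(k\Lambda^L/\eta_k+L\eta_kT)=O(R_k)$.

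\medskip
The next theorem shows that the dependence on the height is necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge4$. The following hold for every algorithm, in expectation if it is randomized.
\begin{enumerate}
\item[(a)] Take the layered order of height $L$, and an integer $k\ge1$ with $k(\log_2d)^L\le\min\{\sqrt d,T\}$. Some fixed loss sequence and some $\phi$ with $k_\phi\le k$ give
\[
\reg_T(\phi)\ge\frac{\sqrt{k\,(\log_2d)^L\,T}}{1000\cdot8^L\log_2^3(2k)}.
\]
\item[(b)] Take a total order and $T\ge d$. Some fixed loss sequence and some constant or ascending $\phi$ give
\[
\reg_T(\phi)\ge\frac{\sqrt{dT}}{6000\log_2^3d}.
\]
\end{enumerate}
\end{theorem}

In particular, for layered orders of fixed height $L$ and $T\ge d$, the minimax regret against constant and ascending rules is $\Theta(\sqrt{T(\log d)^L})$. We can now answer the second question.

\begin{corollary}[No aggregation]\label{cor:union}
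For even $d\ge8$ and $T\ge d$, there are classes $\Phi^\uparrow,\Phi^\downarrow\subset\calS(d)$ with the following properties. Both contain all constant rules and all rules that move one expert. Each admits an algorithm with regret $O(\sqrt T\log d)$. Every algorithm has worst-case regret $\Omega(\sqrt{dT}/\log^3d)$ against $\Phi^\uparrow\cup\Phi^\downarrow$.
\end{corollary}

Up to logarithms this gap is the largest possible, since swap regret is $\tilde O(\sqrt{dT})$.

\begin{remark}[Role of the order]
Learners over matrices, such as those in \cite{lsz,hait}, can be combined at an additive cost $O(\sqrt T)$: average their matrices with multiplicative weights, and play a fixed point of the average \cite{hait}. This works whenever the guarantees hold for arbitrary gradients $p_tl_t^\top$. By Corollary~\ref{cor:union}, no guarantee of that kind implies Theorem~\ref{thm:main}. Our learner uses the order to limit which experts it plays, and the limits for opposite orders conflict.
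\end{remark}

\section{Conclusion}

Over ordered experts, the cost of upward modifications is controlled by the height of the order, at a factor $\Theta(\sqrt{\log d})$ per level in the worst case. This interpolation between external and swap regret is compatible with the sparsity-based one. Unlike sparsity, however, the order has to be known: one missing bit of information about it can restore the full cost of swap regret.

\newpage
\section*{Appendix}
\appendix

Appendix~\ref{app:alg} states the algorithm, and Appendix~\ref{app:ingredients} proves the supporting lemmas. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}. Appendix~\ref{app:discussion} treats growing heights and lists what remains open.

\section{Details of the Algorithm}\label{app:alg}

\paragraph{Algorithm 1} Given the order and $T$, form the copies of Section~\ref{sec:pre} and set $x_{1,a}=1/n$. In each round $t$:
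\begin{enumerate}
\item Compute $w_t$, $v_t$ and a saddle point $(\bar p_t,\mu_t)$ of $G_t$ on $P_t\times[-1,1]^d$.
\item Play $p_{t,i}=\sum_k\bar p_{t,(i,k)}$ and observe $l_t$.
\item Compute $\lambda_t$ and $q_t$ from $\mu_t$, and update the capacities by (\ref{eq:grow}).
\item Update $Z_t$ and the $d^2$ sums $\sum_{s\le t}\sum_kr_{s,(i,k),j}$, which determine $D_t$.
\end{enumerate}
The set $P_t$ is nonempty because capacities never decrease. The function $e^{\theta_kD_t(\phi)}$ is a product over the rows of $\phi$, and $\pi$ is a mixture of $d+1$ product distributions. So the expectations in $v_t$ factorize and take polynomial time, as in \cite{hait}.

\section{Details of the Technical Ingredients}\label{app:ingredients}

\subsection{Capacities}

\begin{lemma}\label{lem:cap}
For every copy $a$, the capacity $x_{t,a}$ is nondecreasing in $t$ and at most $2$. Moreover,
\[
\sum_{t=1}^Tg_{t,a}\le\frac{\Lambda}{2\gamma_a},\qquad \sum_{t=1}^Tq_{t,a}(\lambda_t-c_{t,a})=\frac{x_{T+1,a}-1/n}{\gamma_a}.
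\]
\end{lemma}

\begin{proof}
All costs lie in $[-1,2]$, so $0\le\gamma_ag_{t,a}\le1$. By the minimality of $\lambda_t$, the copies with $g_{t,a}>0$ have total capacity below $1$. A capacity therefore grows only while it is below $1$, and it never exceeds $2$. Since $y\le\log_2(1+y)$ on $[0,1]$,
\[
\gamma_a\sum_tg_{t,a}\le\log_2\frac{x_{T+1,a}}{x_{1,a}}\le\log_2(2n)\le\log_2(d^3)=\frac\Lambda2.
\]
The choice of $q_t$ gives $q_{t,a}(\lambda_t-c_{t,a})=x_{t,a}g_{t,a}=(x_{t+1,a}-x_{t,a})/\gamma_a$, which telescopes.
\end{proof}

\begin{lemma}[Imagined regret]\label{lem:imagined}
\begin{enumerate}
\item[(i)] For every copy $a=(i,k)$ and every $j\succ i$,
\[
\sum_{t=1}^Tq_{t,a}(\mu_{t,i}-\mu_{t,j}+36\eta_k)\le\frac1{n\gamma_a}-\frac{\Lambda x_{T+1,a}}{2\eta_k}.
\]
\item[(ii)] Let $k\in[1:\kappa]$, and let $\phi$ be a map such that $J=\{\phi(i):\phi(i)\ne i\}$ has at most $k$ elements. Then
\[
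\sum_{t=1}^T\sum_{a=(i,k')}q_{t,a}(\mu_{t,i}-\mu_{t,\phi(i)})\le19R_k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $b=(j,k)$ and $x=x_{T+1,a}$. As $\tau_j>\tau_i$, we have $f_a-f_b\ge36\eta_k$ and $\gamma_b\ge\Lambda\gamma_a$. By $q_{t,a}\le x$ and Lemma~\ref{lem:cap}, the left side is at most
\[
\sum_tq_{t,a}(c_{t,a}-c_{t,b})\le x\sum_tg_{t,b}-\sum_tq_{t,a}(\lambda_t-c_{t,a})\le\frac{x\Lambda}{2\gamma_b}-\frac{x-1/n}{\gamma_a}\le\frac1{n\gamma_a}-\frac{x}{2\gamma_a}.
\]
Finally, $\tau_i<L$ gives $1/\gamma_a\ge\Lambda/\eta_k$.

(ii) If $q_{t,a}>0$, then $\mu_{t,i}\le c_{t,a}\le\lambda_t\le\mu_{t,j}+f_{(j,k)}+g_{t,(j,k)}$ for every $j$. So round $t$ contributes at most $R_k/T+\sum_{j\in J}g_{t,(j,k)}$. By Lemma~\ref{lem:cap}, the total is at most $R_k+k\Lambda^L/(2\eta_k)=19R_k$.
\end{proof}

\subsection{Potentials}

\begin{lemma}\label{lem:pot}
$\Psi_T\le3$.
\end{lemma}

\begin{proof}
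Fix $t$ and $a=(i,k)$, and write $\eta,x,p,q$ for $\eta_k,x_{t,a},\bar p_{t,a},q_{t,a}$. For $j\succ i$, let $y_j=\eta(r_{t,a,j}-36\eta q)/x$. Since $36\eta\le1$ and $p,q\le x$,
\[
|y_j|\le3\eta(p+q)/x\le6\eta<1,\qquad y_j^2\le18\eta^2(p+q)/x.
\]
Hence $e^{y_j}-1\le y_j+y_j^2\le\frac\eta x\big(r_{t,a,j}+18\eta(p-q)\big)$, and
\begin{equation}\label{eq:F}
F_a(Z_{t,a},x)-F_a(Z_{t-1,a},x)=\frac x\eta\log\Big(1+\sum_{j\succ i}w_{t,a,j}(e^{y_j}-1)\Big)\le\sum_{j\succ i}w_{t,a,j}\big(r_{t,a,j}+18\eta(p-q)\big).
\end{equation}

The function $F_a$ is the perspective of a convex function, so it is subadditive in $(z,x)$. Thus, for $x'>0$,
\begin{equation}\label{eq:x}
F_a(z,x+x')-F_a(z,x)\le F_a(0,x')\le\frac{x'}{\eta_kd^2}\le\frac{x'}{\eta_1n}.
\end{equation}

The increments of $D_t(\phi)$ lie in $[-4,4]$. On that interval, convexity gives $e^{\theta u}\le\cosh(4\theta)+\frac u4\sinh(4\theta)$. Therefore
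\begin{equation}\label{eq:W}
W_t-W_{t-1}\le\sum_{a=(i,k)}\sum_{j=1}^dv_{t,i,j}r_{t,a,j}.
\end{equation}

Combining (\ref{eq:F}), (\ref{eq:x}) and (\ref{eq:W}),
\[
\Psi_t-\Psi_{t-1}\le G_t(\bar p_t,l_t)-G_t(q_t,\mu_t)+\frac1n\sum_a(x_{t+1,a}-x_{t,a}).
\]
The difference of the two $G_t$ terms is nonpositive by (\ref{eq:saddle}). Also $\Psi_0\le1+\frac1n\sum_ax_{1,a}$ by (\ref{eq:x}). So $\Psi_T\le1+\frac1n\sum_ax_{T+1,a}\le3$.
\end{proof}

\subsection{Slowly Revealed Rules}

The lower bounds rest on the following lemma.

\begin{lemma}\label{lem:mart}
Let $\phi$ be a random element of $\calS(d)$ on a finite probability space with a filtration $(\calF_t)_{t=0}^T$, and let $\phi_t=\E[\phi\mid\calF_t]$. There is an adapted loss sequence on which every algorithm has
\[
\E\,\reg_T(\phi)\ge\sum_{t=1}^T\E\min_{p\in\Delta(d)}\E\big[\|p-\phi_t(p)\|_1\mid\calF_{t-1}\big].
\]
\end{lemma}

\begin{proof}
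On each atom of $\calF_{t-1}$, consider the bilinear game $\E[\inner{p-\phi_t(p)}{l}\mid\calF_{t-1}]$. The minimizer picks $p\in\Delta(d)$, and the maximizer picks an $\calF_t$-measurable $l$ with values in $[-1,1]^d$. The value of this game is the minimum in the statement. By the minimax theorem, some $l_t$ guarantees that value against every $p$.

Now fix the algorithm's internal randomness. Then $p_t$ is $\calF_{t-1}$-measurable, and $\E\inner{p_t-\phi(p_t)}{l_t}=\E\inner{p_t-\phi_t(p_t)}{l_t}$. Summing over $t$ proves the claim.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=k_\phi\le d$. We must show $\reg_T(\phi)\le52R_k$. Regret never exceeds $2T$, so we may assume $k\le\kappa$. By Lemma~\ref{lem:pot}, each of the two nonnegative parts of $\Psi_T$ is at most $3$.

\medskip\noindent\textbf{Step 1: ascending maps.} Let $a=(i,k')$ and $j\succ i$, and write $F_a$ for $F_a(Z_{T,a},x_{T+1,a})$. The definition of $F_a$ gives
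\[
Z_{T,a,j}\le F_a+\frac{3x_{T+1,a}\log d}{\eta_{k'}}\le F_a+\frac{\Lambda x_{T+1,a}}{2\eta_{k'}}.
\]
Adding Lemma~\ref{lem:imagined}(i) cancels the last term:
\[
\sum_{t=1}^T\bar p_{t,a}(l_{t,i}-l_{t,j})\le F_a+\frac1{n\gamma_a}.
\]
The right side is nonnegative, so this also holds for $j=i$. Summing over $a$, every ascending map $\psi$ satisfies
\[
\reg_T(\psi)\le\frac3{\eta_1}+\frac{\Lambda^{L-1}}{\eta_1}\le\frac{4\Lambda^{L-1}}{\eta_1}=\frac{144R_1}\Lambda\le24R_1.
\]

\medskip\noindent\textbf{Step 2: maps near a center.} Let the map $\psi$ differ from a center in at most $k-1$ rows. Then $\pi(\psi)\ge d^{2-2k}/(4(d+1))$. From $W_T\le3$ and $\cosh(4\theta)\le e^{8\theta^2}$,
\[
\exp\big(\theta_kD_T(\psi)-8\theta_k^2T\big)\le\frac{3\kappa}{\pi(\psi)}\le18d^{2k}\le d^{7k}\le e^{k\Lambda}.
\]
Thus $D_T(\psi)\le9\sqrt{k\Lambda T}\le9R_k$. The experts moved by $\psi$ have at most $k$ destinations, so adding Lemma~\ref{lem:imagined}(ii) gives $\reg_T(\psi)\le28R_k$.

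\medskip\noindent\textbf{Step 3: general rules.} Regret is affine in $\phi$, so it suffices to write $\phi$ as the mean of suitable maps.

If $d-d^\unif_\phi=k-1$, sample one common image for the $d^\unif_\phi$ identical rows, and sample the other rows separately. Step 2 applies to every outcome.

Otherwise $d-d^\up_\phi=k-1$, and we sample all rows independently. Every outcome $\psi$ satisfies $\psi-I=(\psi_1-I)+(\psi_2-I)$, where $\psi_1$ is ascending and $\psi_2$ moves at most $k-1$ experts. Its regret is $\reg_T(\psi_1)+\reg_T(\psi_2)\le52R_k$.
\end{proof}

We next build the random rule behind Theorem~\ref{thm:lower}. Fix integers $m\ge0$ and $h,L\ge1$, and put $N=m+1$ and $M=2^mh^L$.

\paragraph{Experts} The \emph{router} experts are the binary strings of length at most $m$. Strings of length $m$ are \emph{leaves}. A \emph{pool} of level $\ell\in[1:L]$ is indexed by $\alpha=(u,j_1,\dots,j_{\ell-1})$, where $u$ is a leaf and each $j_s\in[1:h]$. It consists of the $2^h$ experts $(\alpha,z)$ with $z\in\{\pm1\}^h$. There may be further, unused experts.

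\paragraph{Hidden variables} Each pool has a uniform \emph{key} $z^\alpha\in\{\pm1\}^h$, and we call $(\alpha,z^\alpha)$ its \emph{head}. Each non-leaf string $v$ has a coin $\xi_v\in\{0,1\}$ with mean $1/N$. All these variables are independent.

\paragraph{The rule} Independently of them, $\phi$ is one of the following maps, or the identity with the remaining probability. Experts not mentioned stay fixed.
\begin{itemize}
\item \emph{Reset}, with probability $\rho=1/(4N^3)$. Every expert goes to the empty string.
\item \emph{Advance}, with probability $1/(4N^2)$. A non-leaf $v$ goes to $v1$, and a leaf $u$ goes to the head of pool $(u)$.
\item \emph{Divert}, with probability $1/4$. The string $v1$ goes to $v0$ whenever $\xi_v=1$.
\item \emph{Climb}, with probability $1/4$. An expert $(\alpha,z)$ of level below $L$ goes to the head of pool $(\alpha,j)$. Here $j$ is the first index with $z_j\ne z^\alpha_j$, or $j=h$ if there is none.
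\end{itemize}

\begin{lemma}\label{lem:construction}
If $T\ge M$, there is a random loss sequence, independent of the algorithm, with
\[
\E\,\reg_T(\phi)\ge\frac{\sqrt{MT}}{500\cdot4^LN^3}.
\]
For $m=0$ the same holds in the \emph{router-free variant}, where Reset goes to the head of the unique level-$1$ pool, and Advance and Divert are the identity.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:mart}. Its summands are nonnegative, so we may ignore any rounds we wish.

\medskip\noindent\textbf{Step 1: the filtration.} The hidden variables are revealed in the order of a recursive visit, starting at the empty string.
\begin{itemize}
\item To visit a non-leaf $v$: visit $v0$, reveal $\xi_v$, then visit $v1$.
\item To visit a leaf $u$: visit pool $(u)$.
\item To visit a pool $\alpha$: for $j=1,\dots,h$, visit pool $(\alpha,j)$ if it exists, then reveal $z^\alpha_j$.
\end{itemize}
The choice among the five maps is never revealed.

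Each of the $M$ key bits of level $L$ gets a \emph{stage} of $B^2$ rounds, where $B=\lfloor\sqrt{T/M}\rfloor$. During the stage we reveal, one step per round, a symmetric random walk that starts at $0$, has steps $\pm1/B$ and is absorbed at $\pm1$. The bit is generated with conditional mean equal to the final position, so it is uniform. In the last round of the stage we also reveal the bit, and all variables that precede the next level-$L$ bit.

Let $\nu$ be the expected number of rounds of a stage in which the walk moves. By optional stopping, $\nu$ is $B^2$ times the expected squared final position, so $\nu\ge B^2\Pr[\text{absorbed}]$. Clearly also $\nu\ge B^2\Pr[\text{not absorbed}]$. Hence $\nu\ge B^2/2$.

Call a leaf $u$ \emph{good} if $\xi_v=0$ whenever $v1$ is a prefix of $u$. This is decided before $u$ is visited, and has probability at least $(1-1/N)^m\ge1/e$.

\medskip\noindent\textbf{Step 2: an approximate fixed point sends mass to the current pool.} Fix a round $t$ of a stage that belongs to a good leaf $u$, and condition on $\calF_{t-1}$. Let $\alpha_1,\dots,\alpha_L$ be the pools being visited. Let $A_\ell$ be the set of experts of $\alpha_\ell$ that agree with its revealed key bits. It contains the head of $\alpha_\ell$.

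For $i\ne j$, let $Q_{ij}$ be the conditional probability that $\phi$ is not Reset and sends $i$ to $j$, and put $Q_{ii}=0$. For $p\in\Delta(d)$, define
\[
\mathrm{in}(i)=\rho\Pr[\text{the Reset map goes to }i\mid\calF_{t-1}]+\sum_jp_jQ_{ji},\qquad \mathrm{out}(i)=p_i\Big(\rho+\sum_jQ_{ij}\Big),
\]
and extend both additively to sets. Then $\mathrm{in}-\mathrm{out}=\phi_{t-1}(p)-p$. Put $\varepsilon=\|p-\phi_{t-1}(p)\|_1$.

Consider the following route, which starts at the empty string. From each proper prefix $v$ of $u$, step to $v1$, and then on to $v0$ if $v0$ is a prefix of $u$. From $u$, step through $A_1,\dots,A_L$. The sets on this route are disjoint. Say that a step $S\to S'$ \emph{keeps a fraction} $\sigma$ if
\[
\sum_{j\in S'}Q_{ij}\ge\sigma\Big(\rho+\sum_jQ_{ij}\Big)\qquad\text{for all }i\in S.
\]
In that case $\mathrm{in}(S')\ge\sigma\,\mathrm{out}(S)\ge\sigma\,\mathrm{in}(S)-\sum_{i\in S}|\mathrm{in}(i)-\mathrm{out}(i)|$. There are three kinds of steps.
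\begin{itemize}
\item There are $N$ steps out of prefixes of $u$, including $u$ itself. As $u$ is good, Divert fixes these experts. Each such step keeps a fraction $(1+1/N)^{-1}$.
\item There are at most $m$ steps $v1\to v0$. Here $\xi_v$ is still hidden, so $Q_{v1,v0}=1/(4N)$. Each keeps a fraction $(1+N^{-1}+N^{-2})^{-1}\ge(1+2/N)^{-1}$.
\item There are $L-1$ steps $A_\ell\to A_{\ell+1}$. Write $\alpha_{\ell+1}=(\alpha_\ell,j)$. An expert of $A_\ell$ agrees with the key before index $j$, and disagrees at index $j$ with probability $1/2$. So Climb sends it into $A_{\ell+1}$ with probability at least $1/2$. The step keeps a fraction $(1/8)/(\rho+1/4)\ge1/4$.
\end{itemize}
The inflow to the first set is at least $\rho$. Therefore
\begin{equation}\label{eq:flow}
\mathrm{in}(A_L)+\varepsilon\ge\rho\,e^{-3}4^{1-L}=e^{-3}4^{-L}N^{-3}=:\zeta.
\end{equation}
In the router-free variant the route starts at $A_1$, whose inflow is $\rho$, so (\ref{eq:flow}) still holds.

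\medskip\noindent\textbf{Step 3: summing over rounds.} Suppose also that the walk moves in round $t$. Its step changes the conditional mean of $\phi$ by $\pm\Gamma/B$ with a fair sign. Here $\Gamma$ is half the difference between the conditional means under the two values of the current bit.

The key of $\alpha_L$ affects $\phi$ only through the location of its head, where every move into this pool lands. The two values of the bit put the head in disjoint halves of $A_L$. Hence $\|\Gamma^\top p\|_1=\mathrm{in}(A_L)$. By Jensen's inequality, any further information revealed in this round can only increase the expected norm below. So for every $p$,
\[
\E\big[\|p-\phi_t(p)\|_1\mid\calF_{t-1}\big]\ge\max\Big\{\varepsilon,\frac{\mathrm{in}(A_L)}B\Big\}\ge\frac\zeta{2B}.
\]
Since $B\ge\frac12\sqrt{T/M}$, Lemma~\ref{lem:mart} gives
\[
\E\,\reg_T(\phi)\ge\frac Me\cdot\frac{B^2}2\cdot\frac\zeta{2B}\ge\frac{\sqrt{MT}}{8e^4\,4^LN^3},
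\]
and $8e^4<500$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we embed the construction in the given order. Averaging then yields a fixed loss sequence and a fixed rule.

(a) Take $h=\lfloor\frac12\log_2d\rfloor\ge\frac14\log_2d$. If $k\ge2$, take $m=\lfloor\log_2k\rfloor-1$. If $k=1$, take the router-free variant. Put the level-$\ell$ pools in tier $\ell$, and the router in tier $1$. The hypothesis implies $L\le\log_2d$, so the number of experts needed in any tier is at most
\[
kh^{L-1}2^h\le d/\log_2d\le d/L.
\]
Reset is constant and Climb is ascending. Advance and Divert move at most $k-1$ experts. So $k_\phi\le k$ always. Finally $M\le T$, $2^m\ge k/4$ and $N\le\log_2(2k)$, and Lemma~\ref{lem:construction} gives the claim.

(b) Use the construction with parameters $h=L=1$ and $m=\lfloor\log_2d\rfloor-2$. It has fewer than $d$ experts. Sort the router strings by their length plus their number of zeros, and place the pools above them. Then $v\prec v1\prec v0$, so every map other than Reset is ascending. Here $d/8\le M\le T$ and $N\le\log_2d$, and Lemma~\ref{lem:construction} gives the claim.
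\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
Identify the experts with $[1:d/2]\times\{1,2\}$. Let $\Phi^\uparrow$ be the set of rules with $k_\phi\le2$ for the order in which $(i,1)\prec(j,2)$ for all $i,j$. Define $\Phi^\downarrow$ in the same way for the reverse order. Both contain the constant rules and the rules that move one expert. Theorem~\ref{thm:main} gives regret $O(\sqrt T\log d)$ for each class.

Any algorithm for these $d$ experts induces one for $d/2$ experts: give $(i,1)$ and $(i,2)$ the loss of expert $i$, and add their probabilities. For a map $\psi$ on $[1:d/2]$, let $\psi^\uparrow$ send $(i,1)$ to $(\psi(i),2)$ and fix the other experts. Let $\psi^\downarrow$ send $(i,2)$ to $(\psi(i),1)$ and fix the other experts. Then $\psi^\uparrow\in\Phi^\uparrow$ and $\psi^\downarrow\in\Phi^\downarrow$, and the induced algorithm's regret against $\psi$ equals $\reg_T(\psi^\uparrow)+\reg_T(\psi^\downarrow)$. By Theorem~\ref{thm:lower}(b), this sum is $\Omega(\sqrt{dT}/\log^3d)$ for some $\psi$ and some loss sequence.
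\end{proof}

\section{Discussion}\label{app:discussion}

\paragraph{Growing height} Take $T\ge d$ and the layered order of height $L=(\beta+o(1))\log d/\log\log d$, for a constant $\beta>0$. The minimax regret against constant and ascending rules is then
\[
d^{\min\{\beta,1\}/2+o(1)}\sqrt T.
\]
The upper bound is Theorem~\ref{thm:main} for $\beta<1$, and the swap regret bound of \cite{bm} otherwise. For the lower bound with $\beta<1$, use the router-free variant of Lemma~\ref{lem:construction} with $h=\lfloor\log d/\log\log d\rfloor$. Then $h^L=d^{\beta+o(1)}$, while $2^h$ and $4^L$ are $d^{o(1)}$. So the pools fit in the tiers and the bound follows. For $\beta\ge1$, use only $\lfloor\beta'\log d/\log\log d\rfloor$ of the tiers, with $\beta'<1$ arbitrarily close to $1$.

\paragraph{What remains open} Theorems~\ref{thm:main} and~\ref{thm:lower}(a) differ by a factor $2^{O(L)}\log^3(2k)$. They describe the hardest orders of a given height, and a sparser order may be easier. We have not determined how far the external regret can be reduced at the expense of the regret against ascending rules. Finally, Algorithm~1 solves a linear program in each round, whereas \cite{lsz,hait} solve only a linear system.

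\end{document}
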